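# A Converse to the Comparison Inequality: Implicit Loss Embeddings Are Complete for Least-Squares Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss that admits an implicit loss embedding (ILE) can be learned by least squares, because a comparison inequality bounds its excess risk by that of a Hilbert-valued regression problem. We prove a converse. Suppose that some bounded coding of the labels, followed by an arbitrary decoding, satisfies a comparison inequality. Then the loss is approximately an ILE loss on a set of randomized outputs that suffices for near-optimal prediction. The bounds do not depend on the label space, the output space or the dimension of the coding. For power-type comparison inequalities we determine the optimal trade-off between the accuracy and the norm of a one-sided embedding. As an application, every least-squares surrogate for the Ulam distance between rankings has an exponentially large comparison constant.

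## 1 Introduction

Many structured prediction methods encode the labels as vectors, regress these vectors on the input, and decode the result. Kernel dependency estimation (Weston et al., 2002) and embedding methods for ranking (Korba et al., 2018) are examples. Such a method is justified by a *comparison inequality*, which converts regression error into excess risk for the loss of interest.

Ciliberto, Rosasco and Rudi (2016, 2020) gave a general way to obtain one. If the loss is an inner product between bounded embeddings of the output and the label, then the label embedding serves as the coding and a linear minimization serves as the decoding. This asks for more than prediction seems to need. An ILE determines the conditional risk of every output, whereas a surrogate only has to find one good output. It is therefore natural to ask whether a different coding, with a nonlinear decoding, could handle losses that are far from having an ILE.

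We show that it cannot. Our contributions are the following. (a) Any coding with a comparison inequality becomes an approximate ILE after two scalar coordinates are appended (Sec. 5.1). (b) A square-root comparison inequality with constant $C$ yields accuracy $\varepsilon$ with norm $O(1+C/\varepsilon)$. This is optimal, as is the corresponding bound for every other exponent (Sec. 5.2). (c) Approximate ILEs characterize the losses that have least-squares surrogates, and for metrics the approximation holds uniformly over all outputs and labels (Sec. 5.3). (d) These results give lower bounds that hold for all codings and decodings at once (Sec. 6).

Sec. 2 fixes the setting, Sec. 3 defines approximate embeddings, and Sec. 4 discusses earlier work. Secs. 5 and 6 state the results and Sec. 7 concludes. Proofs are in the Appendix.

## 2 Problem Setting and Background

The input space $\mathcal X$ and the label space $\mathcal Y$ are Polish, the output space $\mathcal Z$ is compact metric, and the loss $\Delta:\mathcal Z\times\mathcal Y\to[0,1]$ is continuous. We write $p,q\in\mathcal P(\mathcal Y)$ for label distributions and $\pi\in\mathcal P(\mathcal Z)$ for randomized outputs. Points are identified with Dirac masses. Functions are extended to measures by integration, as in $\Delta(\pi,p)$ or $\Delta(\pi,p-q)$. The *Bayes risk* and the *regret* are
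$$L(p)=\min_{z}\Delta(z,p),\qquad \mathrm{reg}(\pi,p)=\Delta(\pi,p)-L(p).$$

**Least-Squares Surrogates.** A *coding* is a measurable map $c$ from $\mathcal Y$ to the unit ball of a separable Hilbert space $\mathcal H$. A *decoding* is a measurable map $d:\mathcal H\to\mathcal P(\mathcal Z)$. We call $(c,d)$ a *surrogate*. For a distribution $\rho$ on $\mathcal X\times\mathcal Y$, let
$$\mathcal E(f)=\mathbb E\,\Delta(f(x),y),\qquad \mathcal R(g)=\mathbb E\|g(x)-c(y)\|^2,$$
with minimizers $f^*$ and $g^*$. A concave nondecreasing $\gamma:[0,\infty)\to[0,\infty)$ is a *comparison function* of the surrogate if, for all $\rho$ and $g$,
$$\mathcal E(d\circ g)-\mathcal E(f^*)\le\gamma\big(\mathcal R(g)-\mathcal R(g^*)\big).$$
This is equivalent to
$$\mathrm{reg}(d(h),p)\le\gamma\big(\|h-c(p)\|^2\big)\qquad\text{for all }h,p.\tag{1}$$
One direction uses a single input, and the other uses Jensen's inequality.

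We allow $\gamma(0)>0$. Since regrets are at most one, a comparison inequality with any continuous $\gamma$ vanishing at zero, concave or not, implies one with $\eta+C_\eta\sqrt t$ for every $\eta>0$.

**Implicit Loss Embeddings.** A function has an *ILE with constant $M$* if it equals $\langle\psi(z),\varphi(y)\rangle$, where $\varphi$ is a coding and $\|\psi(z)\|\le M$. If $\Delta$ has this form, the decoding $h\mapsto\arg\min_z\langle\psi(z),h\rangle$ has comparison function $2M\sqrt t$ (Ciliberto et al., 2020, Sec. 5.1).

## 3 Approximate Loss Embeddings

### 3.1 Motivating Analysis: Finite Spaces

We first recall the usual finite-dimensional reasoning, informally. The simplex splits into cells on which one output is optimal. If $c(p)$ determines an optimal output, then each wall between two cells is described by an affine function of $c(p)$. The losses of neighbouring outputs therefore differ by an affine function of $c(y)$. Walking from cell to cell gives
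$$\Delta(z,y)=a_z+b(y)+\langle v_z,c(y)\rangle\tag{2}$$
for every output that owns a cell.

The resulting bound on $\|v_z\|$ grows with the length of the walk, and on a continuous output space there may be no walls at all. Moreover, nothing can be said about useless outputs. Arbitrary dominated outputs can be added to a problem without affecting (1). The next definition takes both points into account.

### 3.2 Envelopes

**Definition 1 (Envelope).** A coding $\varphi$ is an *$\varepsilon$-envelope of $\Delta$ with constant $M$* if for every $p$ there are $\pi$ and $u$, with $\|u\|\le M$, such that
$$\Delta(\pi,y)\le\langle u,\varphi(y)\rangle\ \text{ for all }y,\qquad \langle u,\varphi(p)\rangle\le L(p)+\varepsilon.\tag{3}$$
We denote by $M_\Delta(\varepsilon)$ the infimum of such $M$ over all codings.

An envelope is thus an ILE loss that dominates $\Delta$ on some randomized outputs and has almost the same Bayes risk. An ILE of $\Delta$ is a $0$-envelope. Linear decoding works for envelopes as it does for exact embeddings.

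**Lemma 1.** *Let $\varphi$ be an $\varepsilon$-envelope with constant $M$. Decode $h$ by minimizing $\langle u,h\rangle$ over the pairs $(\pi,u)$ with $\|u\|\le M$ that satisfy the first condition in (3), and returning $\pi$. This surrogate has comparison function $\varepsilon+2M\sqrt t$. Moreover,*
$$|L(p)-L(q)|\le\varepsilon+M\|\varphi(p)-\varphi(q)\|\qquad\text{for all }p,q.\tag{4}$$

## 4 Connections with Previous Work

**Comparison Inequalities.** Osokin et al. (2017) and Nowak-Vila et al. (2019) compute calibration functions for surrogates built from a factorization of a discrete loss. Struminsky et al. (2018) treat quadratic surrogates that are only approximately consistent. Frongillo and Waggoner (2021) show that sufficiently smooth and curved surrogates for discrete losses cannot improve on the square-root order. These works analyze given surrogates. We instead recover a factorization from the existence of a surrogate.

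**Property Elicitation.** Under regularity conditions, losses minimized exactly at a mean are Bregman divergences up to a function of the label (Abernethy and Frongillo, 2012). This is an exact statement of the form (2). Agarwal and Agarwal (2015) bound the dimension of calibrated linear properties in terms of the loss matrix. Convex calibration dimension (Ramaswamy and Agarwal, 2016; see Zhang, 2026, for a recent exponential bound) gives dimension bounds for all convex surrogates. Large dimension does not force a large comparison constant: the 0–1 loss has an ILE with constant at most 2 for any number of classes.

**Factorization Norms.** For a matrix, the best ILE constant is its $\gamma_2$ norm (see Linial and Shraibman, 2009). The closest quantitative result we know is due to Edmonds, Nikolov and Pitassi (2022), building on Edmonds, Nikolov and Ullman (2020). They show that non-interactive locally private agnostic learning of a binary concept class forces a small approximate $\gamma_2$ norm. Their hard distributions come from flipping binary labels, a symmetry that general losses lack. Cor. 9 gives a conclusion of this kind for every loss, at a larger cost in accuracy.

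**Techniques.** Lemma A.1 is an approximate form of the payoff-equivalence argument of mechanism design (Myerson, 1981). The dyadic averaging in Lemma A.2 adapts an idea from Kalton's (1978) work on quasi-linear functions on B-convex spaces. The Fourier estimate for factorization norms and the disjoint-alphabet construction in Appendix C are standard devices.

## 5 Theoretical Analysis

### 5.1 Converse Comparison Inequality

We need less than (1). Call a coding $c$ *$\gamma$-decodable* if for every $p$ and $r\ge0$ there is a $\pi$ such that
$$\mathrm{reg}(\pi,q)\le\gamma(r^2)\qquad\text{whenever }\|c(q)-c(p)\|\le r.$$
Under (1) one can take $\pi=d(c(p))$. For $\delta>0$ define
$$\Omega(\delta)=\inf_{N\ge1}\Big\{16\sum_{k=0}^{N-1}\sqrt{\gamma(2^{-k}\delta^2)}+2\gamma(2^{-N/2})+2^{1-N/2}\Big\}.$$

**Theorem 2 (Converse).** *Let $c$ be $\gamma$-decodable, with $\gamma$ concave and nondecreasing, and let $\delta>0$. There is $\pi_0\in\mathcal P(\mathcal Z)$ such that $b=\Delta(\pi_0,\cdot)$ satisfies*
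$$|L(p)-L(q)-b(p-q)|\le\Omega(\delta)\qquad\text{whenever }\|c(p)-c(q)\|\le\delta.\tag{5}$$
*If $\Omega(\delta)\le\varepsilon\le1$, then $(1,b,c)/\sqrt3$ is an $\varepsilon$-envelope with constant $3(1+\varepsilon/\delta)$.*

A coding that locates good outputs therefore also determines the optimal risk, up to a single linear functional.

**Remark 1 (No retraining).** The majorants constructed in the proof have the form $a+b(y)+\langle v,c(y)\rangle$ with $\|v\|\le\varepsilon/\delta$. Since $b$ is common to all of them, it need not be learned. Any estimate $g$ trained on $c$ can be decoded by minimizing $a+\langle v,g(x)\rangle$. If its surrogate excess risk is at most $\delta^2$, the argument of Lemma 1 bounds the resulting excess risk by $3\varepsilon$.

### 5.2 Sharp Constants

**Theorem 3 (Upper Bound).** *Suppose some coding is $\gamma$-decodable with $\gamma(t)=Ct^\alpha$, where $C>0$ and $0<\alpha\le1$. Then, for $0<\varepsilon\le1$,*
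$$M_\Delta(\varepsilon)\le3+3\varepsilon\Big(\frac{55\sqrt C}{\alpha\,\varepsilon}\Big)^{1/\alpha}.$$
*If $\alpha=1$, there is a $0$-envelope with constant $3+165\sqrt C$.*

The proof shows that $\Omega(\delta)\le(55/\alpha)\sqrt{\gamma(\delta^2)}$. By Remark 1, replacing an arbitrary decoding by a linear one costs at most a square root in the guarantee. The dependence of Thm. 3 on $C$ and $\varepsilon$ cannot be improved.

**Theorem 4 (Lower Bound).** *Let $0<\alpha\le1$ and $C\ge6$. There is a loss on a countable label space that has a surrogate with deterministic decoding and comparison function $Ct^\alpha$, and for which*
$$M_\Delta(\varepsilon)\ge2\varepsilon\Big(\frac{\sqrt C}{144\,\varepsilon}\Big)^{1/\alpha}\qquad\text{for all }0<\varepsilon\le1/108.$$

For $\alpha=1/2$ the worst case is thus $M_\Delta(\varepsilon)\asymp C/\varepsilon$. In particular, a loss can satisfy the square-root comparison inequality and have no exact ILE. Among the exponents considered, only $\alpha=1$ forces a $0$-envelope.

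### 5.3 Completeness

Envelopes are one-sided, but they yield two-sided approximations of the loss itself. Given $\varphi$ and $M$, call $\pi$ *$\theta$-embedded* if there are $|a|\le1+M$ and $\|u\|\le M$ with
$$\sup_y|\Delta(\pi,y)-a-\langle u,\varphi(y)\rangle|\le\theta.$$
On the $\theta$-embedded outputs, $\Delta$ is uniformly within $\theta$ of a function having an ILE with constant $2(1+M)$.

**Proposition 5.** *Assume (4) with $0\le\varepsilon\le1$.*

*(a) For every $p$ there is a $\sqrt\varepsilon$-embedded $\pi$ with $\mathrm{reg}(\pi,p)\le\sqrt\varepsilon$.*

*(b) If $\varepsilon=0$ and every output is the unique optimum for some $p$, then $\Delta$ has an ILE with constant $2(1+M)$.*

*(c) If $\mathcal Z=\mathcal Y$ and $\Delta$ is a metric, every $z\in\mathcal Z$ is $\varepsilon$-embedded. If $\Delta$ is the square of a metric, every $z$ is $4\sqrt\varepsilon$-embedded.*

For metrics and squared metrics, then, no randomization is needed and no output is discarded. We can now answer the question of the introduction.

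**Theorem 6 (Completeness of ILE).** *The following are equivalent.*

*(a) For every $\eta>0$, some surrogate has comparison function $\eta+C\sqrt t$ with $C<\infty$.*

*(b) $M_\Delta(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(c) For every $\varepsilon>0$, (4) holds for some $\varphi$ and $M$.*

*(d) For every $\varepsilon>0$ there is a set $\Pi\subseteq\mathcal P(\mathcal Z)$ that contains an output of regret at most $\varepsilon$ for each $p$, and such that $\Delta$ is uniformly within $\varepsilon$ of a function with an ILE on $\Pi\times\mathcal Y$.*

When $\mathcal Y$ is compact these conditions always hold, and the content lies in the constants of Thms. 2–4. They can fail when $\mathcal Y$ is countable.

**Example 1.** Let $\mathcal Z=\{0,1\}^{\mathbb N}$, $\mathcal Y=\mathbb N\times\{0,1\}$ and $\Delta(z,(j,s))=\mathbf 1\{z_j\ne s\}$. Let $q$ be uniform on $\{1,\dots,D\}\times\{0,1\}$, and let $p$ be uniform on the graph of a uniformly random binary function on $\{1,\dots,D\}$. Then $L(q)-L(p)=1/2$, while $\mathbb E\|\varphi(p)-\varphi(q)\|^2\le1/D$ for every coding. Hence (c) fails.

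## 6 Necessary Conditions for Surrogate Methods

### 6.1 Ranking with the Ulam Distance

Write permutations of $T$ items as words. The normalized Ulam metric is $\Delta(z,y)=1-\mathrm{LCS}(z,y)/T$, where LCS is the length of a longest common subsequence.

**Corollary 7.** *If $16$ divides $T$, then $M_\Delta(2/T^2)\ge16\cdot2^{T/8}/T^3$. Consequently, for all sufficiently large such $T$, every surrogate with comparison function $Ct^\alpha$ has*
$$C\ge\frac{\alpha^2\,2^{\alpha T/4}}{800\,T^6}.$$

This covers all normalized output kernels and all decodings. By contrast, the normalized Kendall distance has an ILE with constant 1, obtained from the vector of pairwise comparisons.

### 6.2 Beyond Least Squares

Decodability also follows from other hypotheses, so Thms. 2 and 3 apply more widely.

**Corollary 8.** *Let $S:\mathcal V\times\mathcal Y\to\mathbb R$ be continuous, with $\mathcal V$ compact, and have an ILE with constant $B$ and coding $c$. Suppose a map $d:\mathcal V\to\mathcal P(\mathcal Z)$ satisfies*
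$$\mathrm{reg}(d(v),p)\le\zeta\big(S(v,p)-\min\nolimits_{v'}S(v',p)\big)$$
*for all $v,p$, with $\zeta$ concave and nondecreasing. Then $c$ is $\gamma$-decodable with $\gamma(t)=\zeta(2B\sqrt t)$.*

Examples are conditional random field losses $A(v)-\langle v,c(y)\rangle$ on compact sets of scores, and reductions to binary classification by output codes, where $S$ is a Hamming loss.

Finally, let $\mathcal Y$ be finite and consider a *non-interactive locally private protocol*. There is a public seed $\omega$, and $n$ users hold independent labels $y_i\sim p$. User $i$ sends a message drawn from $Q_i^\omega(\cdot|y_i)$, where $Q_i^\omega(\cdot|y)\le e\,Q_i^\omega(\cdot|y')$ for all $y,y'$. An output is computed from the seed and the messages.

**Corollary 9.** *If such a protocol has expected regret at most $\eta\in(0,1/2]$ for every $p$, then $M_\Delta(\varepsilon)=O(\sqrt n\log(n/\eta))$ for some $\varepsilon=O(\sqrt\eta\log(n/\eta))$. The implied constants are absolute.*

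## 7 Conclusions

Up to approximation, implicit loss embeddings account for every least-squares surrogate that has a comparison inequality, and the worst-case cost of passing to an envelope is given by Thms. 3 and 4. Two questions remain. Our envelopes come from minimax arguments, and we do not know when they can be decoded efficiently. The loss in Thm. 4 is not a metric, so the exponent in Thm. 3 might be improvable for metrics.

## References

- J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. COLT, 2012.
- A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. COLT, 2015.
- C. Aliprantis and K. Border. *Infinite Dimensional Analysis*. Springer, 2006.
- C. Ciliberto, L. Rosasco and A. Rudi. A consistent regularization approach for structured prediction. NIPS, 2016.
- C. Ciliberto, L. Rosasco and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. arXiv:2002.05424, 2020.
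- A. Edmonds, A. Nikolov and T. Pitassi. Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439, 2022.
- A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.
- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. arXiv:2110.14031, 2021.
- N. Kalton. The three space problem for locally bounded F-spaces. *Compositio Math.*, 1978.
- A. Korba, A. Garcia and F. d'Alché-Buc. A structured prediction approach for label ranking. NeurIPS, 2018.
- N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.
- R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.
- A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.
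- A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NIPS, 2017.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- K. Struminsky, S. Lacoste-Julien and A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. NeurIPS, 2018.
- J. Weston, O. Chapelle, A. Elisseeff, B. Schölkopf and V. Vapnik. Kernel dependency estimation. NIPS, 2002.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

# Appendix

Appendix A proves Lemma 1 and Thm. 2. Appendix B proves the other results of Sec. 5, and Appendix C those of Sec. 6.

**Setting and Notation.** The set $\mathcal P(\mathcal Z)$ and closed Hilbert balls carry their weak topologies, in which they are compact and metrizable. For fixed $p$, the map $\pi\mapsto\Delta(\pi,p)$ is continuous.

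We use the following minimax theorem (Fan, 1953). Let $A$ be a nonempty compact convex subset of a locally convex space, let $B$ be convex, and let $G:A\times B\to\mathbb R$ be affine in each variable and continuous in the first. Then $\min_A\sup_BG=\sup_B\min_AG$.

## A The Converse

**Proof of Lemma 1.** The admissible pairs $(\pi,u)$ form a compact metrizable set, and $\langle u,h\rangle$ is continuous in each variable. A measurable minimizer $(\pi_h,u_h)$ therefore exists (Aliprantis and Border, 2006, Thm. 18.19). Let $(\pi_p,u_p)$ satisfy (3) and put $r=\|h-\varphi(p)\|$. Then
$$\Delta(\pi_h,p)\le\langle u_h,h\rangle+Mr\le\langle u_p,h\rangle+Mr\le L(p)+\varepsilon+2Mr.$$
Also $L(q)\le\langle u_p,\varphi(q)\rangle\le L(p)+\varepsilon+M\|\varphi(q)-\varphi(p)\|$, which gives (4) by symmetry. ∎

For the rest of this section $c$ is $\gamma$-decodable. Write
$$\ell(p,q)=L(p)-L(q),\qquad D_{p,q}(\nu)=\ell\Big(\frac{p+\nu}2,\frac{q+\nu}2\Big).$$
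We first show that $D_{p,q}$ is almost constant when $c(p)$ and $c(q)$ are close.

**Lemma A.1.** *Let $r=\|c(p)-c(q)\|$. For all $\nu,\nu'\in\mathcal P(\mathcal Y)$,*
$$|D_{p,q}(\nu')-D_{p,q}(\nu)|\le4\sqrt{\gamma(r^2)}.$$

*Proof.* Put $\eta=\gamma(r^2)$. Since $|D_{p,q}|\le1/2$, we may assume $\eta<1/16$. Fix $K\ge1$ and, for $0\le j\le K$, set
$$\nu_j=\nu+\tfrac jK(\nu'-\nu),\qquad p_j=\tfrac12(p+\nu_j),\qquad q_j=\tfrac12(q+\nu_j).$$
As $\|c(p_j)-c(q_j)\|\le r$, some $\pi_j$ has regret at most $\eta$ at both $p_j$ and $q_j$. Let $s_j=\Delta(\pi_j,\nu'-\nu)/2\in[-1/2,1/2]$. Then
$$L(p_{j+1})-L(p_j)\le\Delta(\pi_j,p_{j+1}-p_j)+\eta=s_j/K+\eta,$$
$$L(q_{j+1})-L(q_j)\ge\Delta(\pi_{j+1},q_{j+1}-q_j)-\eta=s_{j+1}/K-\eta.$$
Subtracting and summing over $j<K$, the slopes telescope:
$$D_{p,q}(\nu')-D_{p,q}(\nu)\le\frac{s_0-s_K}K+2K\eta\le\frac1K+2K\eta.$$
With $K=\lceil(2\eta)^{-1/2}\rceil$ this is at most $2\sqrt{2\eta}+2\eta\le4\sqrt\eta$. If $\eta=0$, let $K\to\infty$. Exchanging $\nu$ and $\nu'$ completes the proof. ∎

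For two pairs $(p,q)$ and $(p',q')$ we have the identities
$$\ell(p,q)=D_{p,q}(p)+D_{p,q}(q),\qquad \ell\Big(\frac{p+p'}2,\frac{q+q'}2\Big)=D_{p,q}(p')+D_{p',q'}(q).$$
With $r'=\|c(p')-c(q')\|$, Lemma A.1 therefore gives
$$\frac{\ell(p,q)+\ell(p',q')}2-\ell\Big(\frac{p+p'}2,\frac{q+q'}2\Big)\le4\sqrt{\gamma(r^2)}+4\sqrt{\gamma(r'^2)}.\tag{6}$$
The next lemma passes from midpoints to arbitrary mixtures. This is where the Hilbert structure is essential.

**Lemma A.2.** *Let $(P,Q)$ be a random pair of label distributions taking finitely many values, with $\|c(P)-c(Q)\|\le\delta$. Then*
$$\mathbb E\,\ell(P,Q)\le\ell(\mathbb EP,\mathbb EQ)+\Omega(\delta).$$

*Proof.* First assume $\mathbb EP=\mathbb EQ=\bar p$. We show that $\mathbb E\,\ell(P,Q)\le\Omega(\delta)/2$.

Let $(P_k,Q_k)$ be the average of $2^k$ independent copies of $(P,Q)$, and put $e_k=\mathbb E\,\ell(P_k,Q_k)$. The vector $c(P)-c(Q)$ is centered, so
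$$\mathbb E\|c(P_k)-c(Q_k)\|^2\le2^{-k}\delta^2.$$
Apply (6) to two independent copies of $(P_k,Q_k)$. Since $\sqrt\gamma$ is concave and nondecreasing, Jensen's inequality gives
$$e_k-e_{k+1}\le8\sqrt{\gamma(2^{-k}\delta^2)}.\tag{7}$$

To bound $e_N$, take $\pi$ from decodability at $\bar p$ with radius $2^{-N/4}$. We have $\mathbb E\|c(Q_N)-c(\bar p)\|^2\le2^{-N}$, so this radius is exceeded with probability at most $2^{-N/2}$. Hence
$$\mathbb EL(Q_N)=\Delta(\pi,\bar p)-\mathbb E\,\mathrm{reg}(\pi,Q_N)\ge L(\bar p)-\gamma(2^{-N/2})-2^{-N/2}.$$
Concavity of $L$ gives $\mathbb EL(P_N)\le L(\bar p)$. Thus $e_N\le\gamma(2^{-N/2})+2^{-N/2}$. Summing (7) over $k<N$ and taking the infimum over $N$ gives $e_0\le\Omega(\delta)/2$.

In general, consider the pair that equals $(P,Q)$ with probability $1/2$ and $(\mathbb EQ,\mathbb EP)$ otherwise. Its components have equal means, and their codes are within $\delta$ of each other. The first case gives
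$$\tfrac12\mathbb E\,\ell(P,Q)-\tfrac12\ell(\mathbb EP,\mathbb EQ)\le\Omega(\delta)/2.\qquad∎$$

**Lemma A.3.** *Let $b=\Delta(\pi_0,\cdot)$ and $F=L-b$. Suppose that, for some $\varepsilon\in[0,1]$ and $\lambda\ge0$,*
$$F(q)-F(p)\le\varepsilon+\lambda\|c(q)-c(p)\|\qquad\text{for all }p,q.\tag{8}$$
*Then $(1,b,c)/\sqrt3$ is an $\varepsilon$-envelope with constant $3(1+\lambda)$.*

*Proof.* Fix $p$. For $\pi\in\mathcal P(\mathcal Z)$ and $\|v\|\le\lambda$, let
$$G((\pi,v),q)=\Delta(\pi,q)-b(q)-F(p)-\langle v,c(q)-c(p)\rangle.$$
By (8), $\min_{\pi,v}G\le\varepsilon$ for each $q$. By the minimax theorem, a single $(\pi,v)$ has $G\le\varepsilon$ for all $q$. Taking Dirac masses,
$$\Delta(\pi,y)\le a+b(y)+\langle v,c(y)\rangle,\qquad a=F(p)+\varepsilon-\langle v,c(p)\rangle.$$
The right side has expectation $L(p)+\varepsilon$ under $p$. Since $F(p)\in[-1,0]$, we have $|a|\le1+\lambda$. So $u=\sqrt3\,(a,1,v)$ satisfies (3) and has norm at most $\sqrt6\,(1+\lambda)$. ∎

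**Proof of Theorem 2.** Let $(P,Q)$ be as in Lemma A.2 and let $z$ be optimal for $\mathbb EQ$. Then $\ell(\mathbb EP,\mathbb EQ)\le\Delta(z,\mathbb EP-\mathbb EQ)$, so
$$\min_\pi\mathbb E\big[\ell(P,Q)-\Delta(\pi,P-Q)\big]\le\Omega(\delta).$$
The expectation is affine and continuous in $\pi$, and affine in the law of $(P,Q)$. By the minimax theorem, one $\pi_0$ satisfies this bound for all such laws. Deterministic pairs, taken in both orders, give (5).

Now let $\Omega(\delta)\le\varepsilon\le1$. Any segment $[p,q]$ can be cut into at most $1+\|c(q)-c(p)\|/\delta$ pieces to which (5) applies. This proves (8) with $\lambda=\varepsilon/\delta$, and Lemma A.3 concludes. ∎

## B Sharp Constants and Completeness

**Proof of Theorem 3.** Let $N\to\infty$ in the definition of $\Omega$. Since $1-2^{-\alpha/2}\ge\alpha(1-2^{-1/2})$,
$$\Omega(\delta)\le\frac{16\sqrt C\,\delta^\alpha}{1-2^{-\alpha/2}}\le\frac{55\sqrt C\,\delta^\alpha}\alpha.$$
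Apply Thm. 2 with $\delta=(\alpha\varepsilon/(55\sqrt C))^{1/\alpha}$.

If $\alpha=1$, then for each $\varepsilon\in(0,1]$ some $\pi_0$ satisfies (8) with $\lambda=55\sqrt C$. A weak limit point of these as $\varepsilon\to0$ satisfies (8) with $\varepsilon=0$. Apply Lemma A.3. ∎

**Proof of Theorem 4.**

*The loss.* For $i\ge0$ put
$$\kappa_i=2^{-i}/6,\qquad D_i=\big\lfloor(C/(16\kappa_i^2))^{1/\alpha}\big\rfloor\ge1.$$
Take disjoint sets $I_i$ of size $D_i$, with union $I$, and let $T_i=\{\pm1\}^{I_i}$. The label space is the discrete disjoint union of $I$ and all the $T_i$. The output space is $(I\cup\{\infty\})\times[0,1/3]$, where the first factor is the one-point compactification of $I$. Put $w_\infty\equiv-2/3$ and, for $k\in I_i$,
$$w_k(y)=-\tfrac23+\mathbf 1\{y=k\}+\kappa_i\,y_k\mathbf 1\{y\in T_i\}.$$
Define
$$\Delta((k,a),y)=\tfrac19+a^2-2a\,w_k(y).$$
Since $w_k\in[-5/6,1/3]$, the loss lies in $[0,7/9]$. It is continuous because, for each $y$, we have $w_k(y)=-2/3$ for all but finitely many $k$.

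For $k\in I$ we have $w_k(p)\le p(\{k\})-1/2$, so at most one $w_k(p)$ is positive. Writing $w^*=\max_k(w_k(p))_+$, we get $L(p)=1/9-(w^*)^2$.

*The surrogate.* In $\ell^2(I)\oplus\ell^2(I)$, set $c(k)=(e_k,0)$ for $k\in I$ and $c(y)=(0,y/\sqrt{D_i})$ for $y\in T_i$. Decode $(h,h')$ as $(\infty,0)$ if no $h_k$ exceeds $1/2$. Otherwise take the first such $k$ in a fixed enumeration, say $k\in I_i$, and put
$$\hat w=-\tfrac23+h_k+\kappa_i\,\mathrm{clip}_{[-1,1]}\big(\sqrt{D_i}\,h'_k\big).$$
Return $(k,a)$ with $a=\mathrm{clip}_{[0,1/3]}(\hat w)$.

Let $r=\|(h,h')-c(p)\|$ and let $w=w_k(p)$ for the returned $k$. The regret is
$$\big[a^2-2aw+w_+^2\big]+\big[(w^*)^2-w_+^2\big].$$
The second bracket vanishes unless $w^*=w_{k^*}(p)>0$ for some $k^*\ne k$. In that case $p(\{k^*\})\ge1/2+w^*$. If $k=\infty$, then $h_{k^*}\le1/2$. If $k\in I$, then $h_k>1/2$ and $p(\{k\})\le1/2-w^*$. Either way $r\ge w^*$, so this bracket is at most $r^2$.

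The first bracket vanishes if $k=\infty$. Otherwise it is at most $(\hat w-w)^2$. Indeed, it is at most $(a-w)^2$ when $\hat w\ge0$, it equals $w_+^2$ when $\hat w<0$, and $w\le1/3$. Finally,
$$(\hat w-w)^2\le\big(r+\kappa_i\min\{2,\sqrt{D_i}\,r\}\big)^2\le2r^2+8\kappa_i^2(D_ir^2)^\alpha\le2r^2+\tfrac C2r^{2\alpha}.$$
For $r\le1$ the regret is thus at most $(3+C/2)r^{2\alpha}\le Cr^{2\alpha}$. For $r>1$ the bound is trivial.

*The lower bound.* Choose $i$ with $18\varepsilon\le\kappa_i<36\varepsilon$. For $k\in I_i$, let $p_k^\pm$ put mass $5/6$ on $k$ and spread mass $1/6$ uniformly on $\{y\in T_i:y_k=\pm1\}$. Then $w_k(p_k^\pm)=(1\pm\kappa_i)/6$, so
$$L(p_k^-)-L(p_k^+)=\kappa_i/9\ge2\varepsilon.$$
Let $\varphi$ be an $\varepsilon$-envelope with constant $M$. For $y$ uniform on $T_i$,
$$\varphi(p_k^+)-\varphi(p_k^-)=\tfrac13\mathbb E[y_k\varphi(y)].$$
By Bessel's inequality, this vector has norm at most $1/(3\sqrt{D_i})$ for some $k$. Hence (4) gives
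$$M\ge3\varepsilon\sqrt{D_i}\ge\frac{3\varepsilon}{\sqrt2}\Big(\frac{\sqrt C}{4\kappa_i}\Big)^{1/\alpha}\ge2\varepsilon\Big(\frac{\sqrt C}{144\,\varepsilon}\Big)^{1/\alpha}.\qquad∎$$

**Lemma B.1.** *Assume (4), and fix $p$ and $s\in(0,1/2]$. Let $A\subseteq\mathcal P(\mathcal Z)$ be closed and convex, and suppose it contains an optimal output for $(1-s)p+sq$ for every $q$. Then some $\pi\in A$ is $\varepsilon/(2s)$-embedded.*

*Proof.* Given $q,q'$, put $p_1=(1-s)p+sq$ and $p_0=(1-s)p+sq'$. If $z\in A$ is optimal for $p_1$, then
$$s\,\Delta(z,q-q')\le L(p_1)-L(p_0)\le\varepsilon+sM\|\varphi(q)-\varphi(q')\|.$$
So the minimum of $\Delta(\pi,q-q')-\langle u,\varphi(q)-\varphi(q')\rangle$ over $\pi\in A$ and $\|u\|\le M$ is at most $\varepsilon/s$. By the minimax theorem, one $(\pi,u)$ works for all $(q,q')$. The function $\Delta(\pi,\cdot)-\langle u,\varphi(\cdot)\rangle$ then has oscillation at most $\varepsilon/s$. Let $a$ be the average of its supremum and infimum. ∎

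**Proof of Proposition 5.**

(a) If $z$ is optimal for $(1-s)p+sq$, then $(1-s)\,\mathrm{reg}(z,p)\le s$. So Lemma B.1 applies to $A=\{\pi:\mathrm{reg}(\pi,p)\le2s\}$. For $\varepsilon>0$ take $s=\sqrt\varepsilon/2$. For $\varepsilon=0$ let $s\to0$ and take a limit point of the triples $(\pi,a,u)$.

(b) By (a), every $z$ is $0$-embedded. Thus $\Delta(z,y)=\langle\psi(z),(1,\varphi(y))/\sqrt2\rangle$ with $\|\psi(z)\|\le2(1+M)$. After projection on the closed span of the vectors $(1,\varphi(y))$, the map $\psi$ is weakly continuous, and hence measurable.

(c) Take $p=z$. For a metric, the triangle inequality shows that $z$ is optimal for every $(z+q)/2$. Apply Lemma B.1 with $s=1/2$ and $A=\{z\}$.

For a squared metric, the case $\varepsilon=0$ follows from (a). Otherwise, let $z'$ be optimal for $(1-s)z+sq$ and at distance $t$ from $z$. Since $|\Delta(z',y)-\Delta(z,y)|\le2t$, optimality gives $(1-s)t^2\le2st$, so $t\le4s$. Let $A$ consist of the measures supported within distance $4s$ of $z$. Lemma B.1 shows that $z$ is $(8s+\varepsilon/(2s))$-embedded. Take $s=\sqrt\varepsilon/4$. ∎

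**Proof of Theorem 6.** Lemma 1 gives (b)⇒(a) and (b)⇒(c). Prop. 5(a) gives (c)⇒(d). Under (d), adding $\varepsilon$ to the approximating function yields a $3\varepsilon$-envelope, which proves (b).

It remains to prove (a)⇒(b). Fix $\varepsilon\in(0,1]$. Take a surrogate with coding $c_1$ and comparison function $\gamma_1(t)=\varepsilon/16+C_1\sqrt t$. Choose $N$ such that
$$2\gamma_1(2\cdot2^{-N/2})+2^{1-N/2}\le\varepsilon/2.$$
By (a) again, there are a surrogate with coding $c_2$ and comparison function $\gamma_2$, and a $\delta>0$, such that $16N\sqrt{\gamma_2(2\delta^2)}\le\varepsilon/2$.

The coding $(c_1,c_2)/\sqrt2$ is $\gamma$-decodable for the concave function $\gamma(t)=\min\{\gamma_1(2t),\gamma_2(2t)\}$, since at each radius we may use the better decoding. For this $\gamma$ we have $\Omega(\delta)\le\varepsilon$, and Thm. 2 applies. ∎

## C Necessary Conditions

**Proof of Corollary 7.** Write $T=16r$ and $m=4r$. For $x\in\{\pm1\}^m$, let $A(x)$ be the word $1,2,\dots,2m$ with the letters $2j-1$ and $2j$ exchanged whenever $x_j=-1$. Let $B(x)$ be its copy on the letters $2m+1,\dots,4m$. Then
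$$\mathrm{LCS}(A(x),A(x'))=\frac{3m+\langle x,x'\rangle}2.$$
Put $z(x)=A(x)B(x)$ and $y(x')=B(-x')A(x')$. A common subsequence of these words cannot use both alphabets, so
$$\Delta(z(x),y(x'))=\frac58-\frac{|\langle x,x'\rangle|}{2T}.$$

Let $\varphi$ be an $\varepsilon$-envelope with constant $M$, where $\varepsilon=2/T^2$. Let $a_x,u_x$ be given by Prop. 5(c) for $z(x)$. With $x$ uniform and $x\xi$ the coordinatewise product, define on $\{\pm1\}^m$
$$f(\xi)=\Big|\sum_j\xi_j\Big|,\qquad g(\xi)=2T\,\mathbb E_x\Big[\tfrac58-a_x-\langle u_x,\varphi(y(x\xi))\rangle\Big].$$
Then $|f-g|\le2T\varepsilon=4/T$. For $S\ne\emptyset$, the Fourier coefficient $\hat g(S)$ is $-2T$ times the inner product of the $S$-th coefficients of $x\mapsto u_x$ and $x\mapsto\varphi(y(x))$. Cauchy–Schwarz and Parseval give
$$\sum_{S\ne\emptyset}|\hat g(S)|\le2TM.$$

Let $|S|=2r$. The sum of $\prod_{j\in S}\xi_j$ over all $\xi$ with $w$ negative entries is the coefficient of $t^w$ in $(1-t^2)^{2r}$. Hence $|\hat f(S)|$ equals
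$$\beta=4\cdot16^{-r}\Big|\sum_{j=0}^{2r}(-1)^j\binom{2r}j|j-r|\Big|=8\cdot16^{-r}\binom{2r-2}{r-1}.$$
The last equality holds because the second forward difference of $|j-r|$ is $2\cdot\mathbf 1\{j=r-1\}$.

There are $J=\binom{4r}{2r}$ such sets. From $\binom{2n}n\ge4^n/(2\sqrt n)$ for $n\ge1$ we get $\beta\ge4^{-r}/\sqrt r$ and $J\ge16^r/(3\sqrt r)$. Therefore $\beta\sqrt J\ge8/T$ and $\sqrt J\ge8\cdot2^{T/8}/T$. Applying Cauchy–Schwarz and Parseval to $f-g$,
$$2TM\ge J\beta-\frac{4\sqrt J}T\ge\frac{4\sqrt J}T\ge\frac{32\cdot2^{T/8}}{T^2}.$$
This is the first claim. For large $T$ it gives $(M_\Delta(\varepsilon)-3)/(3\varepsilon)\ge2^{T/8}/T$. Thm. 3 then yields $C\ge(\alpha\varepsilon/55)^2(2^{T/8}/T)^{2\alpha}$, which implies the second claim. ∎

**Proof of Corollary 8.** Let $v$ minimize $S(\cdot,p)$. If $\|c(q)-c(p)\|\le r$, then $|S(v',q)-S(v',p)|\le Br$ for every $v'$. So $v$ is $2Br$-optimal for $q$, and $\mathrm{reg}(d(v),q)\le\zeta(2Br)$. ∎

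**Proof of Corollary 9.** Fix a label $y_0$. Let $f_i^\omega(\cdot|y)\in[1/e,e]$ be the density of $Q_i^\omega(\cdot|y)$ with respect to $Q_i^\omega(\cdot|y_0)$. Define the coding
$$c(y)=\frac1{e\sqrt n}\big(f_i^\omega(\cdot|y)\big)_{i\le n}$$
in the direct sum over $i$ of the $L^2$ spaces of the seed and the $i$-th message under $y_0$.

Let $H$ be the $L^2$ distance between the square-root densities of the transcript, including the seed, under $p$ and under $q$. Given the seed, $H^2$ is subadditive over users. Also $(\sqrt s-\sqrt t)^2\le e(s-t)^2/4$ for $s,t\ge1/e$. Hence
$$H^2\le\frac{e^3}4\,n\,\|c(p)-c(q)\|^2.$$
Let $\pi_p$ be the law of the output under $p$. Since regrets lie in $[0,1]$, the triangle inequality in $L^2$ gives
$$\sqrt{\mathrm{reg}(\pi_p,q)}\le\sqrt{\mathrm{reg}(\pi_q,q)}+H.$$
Thus $c$ is $\gamma$-decodable with $\gamma(t)=2\eta+11nt$.

Take $\delta^2=\eta/n$ and $N=\lceil2\log_2(n/\eta)\rceil$. Then $\Omega(\delta)\le\varepsilon:=16N\sqrt{13\eta}+28\eta$. If $\varepsilon\le1$, apply Thm. 2. Otherwise the constant coding shows that $M_\Delta(\varepsilon)\le1$. ∎
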